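\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\SDR}{\mathsf{SDR}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Channel-Agnostic Analog Coding with Bandwidth Expansion:\\ An Order-Optimal Scheme for Every Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of $M$ independent uniform source symbols over $N=\beta M$ uses of an additive white Gaussian noise (AWGN) channel, where $\beta>1$ and the encoder does not know the signal-to-noise ratio. If one encoder has to serve all $\SNR\in[1,2^L]$, $L\ge4$, we show that the smallest worst-case ratio of the mean-squared error to the Shannon bound is
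\[
\Theta\big(L^{\beta}(1+L/M)^{\beta-1}\big),
\]
with constants that depend on $\beta$ but on neither $M$ nor $L$. A block length of order $L$ is therefore necessary and sufficient to come within a constant factor of codes with unlimited delay. The result follows from a characterization, also uniform in $M$, of the nondecreasing loss profiles that a single code can meet. For $M=1$, it reduces the known loss of $(\log\SNR)^{10N}$ to $(\log\SNR)^{2N-1+o(1)}$, and this exponent cannot be lowered. The scheme is a lattice digit expansion with shielded levels. The converse holds for all measurable encoders, even if the decoder knows the $\SNR$.
\end{abstract}

\section{Introduction}
Suppose that $M$ independent samples of an analog source are to be reproduced, in mean square, from $N=\beta M$ uses of an AWGN channel, with $\beta>1$. By Shannon's bound, the distortion $D$ is at least of order $\SNR^{-\beta}$. An encoder that is not told the $\SNR$ is called \emph{channel agnostic}, and we refer to $\SNR^\beta D$ as its \emph{loss}. Earlier work treats three ranges of the block length, by different methods.

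For \emph{long codes}, an unknown $\SNR$ turns the problem into one of broadcasting a source to receivers of different qualities. For Gaussian sources, hybrid digital-analog schemes were given by Mittal and Phamdo~\cite{MP}, and a two-receiver outer bound by Reznic, Feder and Zamir~\cite{RFZ}. Tian, Diggavi and Shamai~\cite{TDS} determined the distortions of $K$ receivers within a factor of $K$. A range $[1,2^L]$ of $\SNR$s corresponds to about $L$ receivers, so this factor grows with the range.

For \emph{short codes}, the cost of a finite block length is described by the dispersion analysis of Kostina and Verd\'u~\cite{KV}. There, the code is designed for a known channel.

For \emph{few-shot codes}, $M$ and $N$ are small constants. Ziv~\cite{Ziv} showed that a sufficiently regular fixed encoder cannot follow the slope of Shannon's bound. Santhi and Vardy~\cite{SV} used digit expansions to obtain slopes between $1$ and $\beta$. For $M=1$, Taherzadeh and Khandani~\cite{TK} reached the full slope with loss $2^{O(\sqrt{\log\SNR})}$, and showed that the loss is bounded when the $\SNR$ is known. The work closest to ours is that of Maddah-Ali and Mohajer~\cite{MM}. They introduced a progressive expansion, in which unused symbols shield each level from the noise below it, and proved that loss $O((\log\SNR)^{10N})$ is achievable for one uniform symbol. The only converse in~\cite{MM} is Shannon's bound.

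In this paper, we determine the order of the loss for a uniform source in all three ranges at once. Over $\SNR\in[1,2^L]$, the best worst-case loss is
\[
L^{\beta}\cdot(1+L/M)^{\beta-1},
\]
up to constants that depend only on $\beta$. The first factor is the price of not knowing the channel, and no amount of delay removes it. The second is the price of a short block. It decreases like $M^{-(\beta-1)}$ until $M$ reaches $L$, and is bounded from then on. Hence the border between few-shot and long codes lies at a block length proportional to the $\SNR$ range in decibels. The theorem of~\cite{MM} is improved by the special case $M=1$.

Our scheme keeps the shielding idea of~\cite{TK,MM}, but its digits are points of an $N$-dimensional lattice, so that the shields become more efficient as $N$ grows. For the converse, we show that every encoder has a total budget of order $N$ nats to spend on shielding, and that an encoder which spends little near a given noise level has a large distortion there. The main difficulty is to lose no factor of the dimension in the second step. For this purpose, we measure the sensitivity of the decoder by the nuclear norm of its Jacobian.

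\textbf{Notation.} We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one. Information is measured in nats. The Euclidean or Hilbert norm is $|\cdot|$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm, i.e., the sum of the singular values. Note that $\|ab^{\mathsf T}\|_*=|a||b|$. The Jacobian of a map $g$ is $\nabla g$. The letters $c$ and $C$ denote positive constants that depend \emph{only on $\beta$} and may change from line to line.

\section{Problem Formulation}
Let $N>M\ge1$ and $\beta=N/M$. The source $U$ is uniform on $[-\frac12,\frac12]^M$. A \emph{channel-agnostic scheme} consists of one measurable encoder $\phi:\R^M\to\R^N$ and a measurable decoder $\psi_\sigma:\R^N\to\R^M$ for each $\sigma>0$. The channel input $X=\phi(U)$ must satisfy $\E|X|^2\le N$. The output is
\[
Y=X+\sigma Z,
\]
where $Z$ is a standard Gaussian vector independent of $U$. We set $\SNR=\sigma^{-2}$ and
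\[
D(\SNR)=\tfrac1M\,\E|U-\psi_\sigma(Y)|^2,\qquad \SDR=\frac1{12D}.
\]
This is the model of~\cite{MM}, with the power normalized to one.

\subsection{The Fundamental Limits}
Comparing the rate-distortion function with the channel capacity gives
\begin{equation}\label{eq:shannon}
D(\SNR)\ge(2\pi e)^{-1}(1+\SNR)^{-\beta}.
\end{equation}
Accordingly, we define the loss of a scheme up to level $S$, and its optimum value, by
\[
\Lambda(S)=\sup_{1\le\SNR\le S}\SNR^{\beta}D(\SNR),\qquad \Lambda^*_M(S)=\inf\Lambda(S).
\]
The infimum is over all channel-agnostic schemes with $M$ source symbols and $\beta M$ channel uses. We exclude $\beta=1$, where uncoded transmission has bounded loss.

\section{The Main Results}
The results are expressed through the increasing function
\[
F_M(\lambda)=\lambda^{\beta}\Big(1+\frac{\lambda}{M}\Big)^{\beta-1},\qquad \lambda\in(0,\infty],
\]
which satisfies
\begin{equation}\label{eq:F}
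t^{\beta}F_M(\lambda)\le F_M(t\lambda)\le t^{2\beta-1}F_M(\lambda)\qquad\text{for }t\ge1.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\beta>1$ there is a constant $C$ such that the following holds for all integers $M\geq1$ and $N=\beta M$, with $U$ uniform on $[-\frac12,\frac12]^M$. Let $\lambda_1\le\lambda_2\le\cdots$ be a sequence in $(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\sum_k1/\lambda_k\le1$, then there is a channel-agnostic scheme with $\Lambda(16^k)\le CF_M(\lambda_k)$ for all $k\ge1$. Its decoder does not depend on the $\SNR$ either, and $|X|^2\le N$ for every source value.
\item[(b)] If a channel-agnostic scheme has $\Lambda(16^k)\le F_M(\lambda_k)$ for all $k\ge1$, then $\sum_k1/\lambda_k\le C$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:F}, the two parts match up to a constant factor in the distortion. Part~(a) is proved in Sections~\ref{sec:scheme} and~\ref{sec:analysis}, and part~(b) in Section~\ref{sec:converse}. The first corollary gives the trade-off between delay and robustness.

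\begin{corollary}\label{cor:range}
For all $M$ and all $L\ge4$,
\[
c\,L^{\beta}\Big(1+\frac LM\Big)^{\beta-1}\le\Lambda_M^*(2^L)\le C\,L^{\beta}\Big(1+\frac LM\Big)^{\beta-1}.
\]
In particular, for fixed $\beta$, the ratio $\Lambda^*_M(2^L)/\inf_{M'}\Lambda^*_{M'}(2^L)$ stays bounded if and only if $M=\Omega(L)$.
\end{corollary}

The second corollary concerns one code for all $\SNR$s, as in~\cite{MM}.

\begin{corollary}\label{cor:all}
For every $M$, a single scheme achieves $D\le C\,\SNR^{-\beta}F_M(L\log^2L)$ for all $\SNR\ge16$, where $L=\log\SNR$. For $M=1$ and $N\ge2$, this gives
\[
\log\SDR\ge N\log\SNR-(2N-1)\log\log\SNR-O(\log\log\log\SNR).
\]
No scheme, for any $M$, has $D=O\big(\SNR^{-\beta}(\log\SNR)^{2\beta-1}\big)$ as $\SNR\to\infty$.
\end{corollary}

Both corollaries are proved at the end of Section~\ref{sec:converse}. We do not optimize the constants or address the complexity of decoding.

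\section{An Achievable Scheme for Every $M$}\label{sec:scheme}
\subsection{Preliminaries: A Lattice Expansion}
We need a lattice whose Voronoi cell is roughly round. All lemmas are proved in the Appendix.

\begin{lemma}[Rogers~\cite{Rogers}]\label{lm:lattice}
For every $N$, there is a lattice $\cL\subset\R^N$ whose Voronoi cell $\cV$ contains the centered ball of radius $\sqrt N$ and is contained in the centered ball of radius $3\sqrt N$.
\end{lemma}

Fix such a lattice. Let $Q$ be its nearest-point quantizer, and let $\|\cdot\|_\cV$ be the norm whose unit ball is $\cV$. For $r_0\in\cV$, define the digits $d_k$ and the residuals $r_k$ by
\begin{equation}\label{eq:exp}
d_k=Q(4r_{k-1}),\qquad r_k=4r_{k-1}-d_k,\qquad k\ge1.
\end{equation}
Expansions of this kind are familiar from successive-refinement lattice quantization~\cite{MuM}. We have $r_k\in\cV$, the digits lie in the finite set $\cL\cap5\cV$, and $r_k=\sum_{j>k}4^{k-j}d_j$ is determined by the digits. If $r_0$ is uniform on $\cV$, then so is every $r_k$, because multiplication by $4$ preserves the uniform law on $\R^N/\cL$.

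The next lemma represents the source by such digits. It combines Hilbert's curve~\cite{Butz} with arithmetic coding.

\begin{lemma}\label{lm:source}
There are a measurable map $U\mapsto r_0\in\cV$ and a measurable map $\Psi:\cL^{\mathbb N}\to\R^M$ such that $r_0$ is uniform on $\cV$ and, almost surely, the following holds for all $k\ge0$. If a sequence $\hat d$ agrees with the digits of $r_0$ in its first $k$ places, then
\[
\tfrac1M|\Psi(\hat d)-U|^2\le16\cdot4^{-2\beta k}.
\]
\end{lemma}

We also need to bound the probability that noise carries a point out of $\cV$.

\begin{lemma}\label{lm:leak}
Let $R$ be uniform on $\cV$ and independent of $Z$. For $b\in[\frac12,1]$, $s>0$ and $t\ge2$,
\[
\P\big(\|bR+sZ\|_\cV\ge1\big)\le\frac1t\exp\Big(\frac{Ns^2t^2}2-\frac{N(1-b)t}2\Big).
\]
\end{lemma}

\subsection{An Achievable Scheme}
Let $(\lambda_k)$ be as in Theorem~\ref{thm:main}(a), and put
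\[
\epsilon_k=\frac1{2\lambda_k},\qquad \gamma_k=\frac{4^{-k}}5\prod_{j<k}(1-\epsilon_j).
\]
The sequence $\epsilon_k$ is nonincreasing and has sum at most $\frac12$. Thus $4^{-k}/10\le\gamma_k\le4^{-k}/5$.

\noindent$\bullet$ \textbf{Encoding:} Obtain $r_0$ from $U$ by Lemma~\ref{lm:source}, expand it by~\eqref{eq:exp}, and send
\[
X=\sum_{k\ge1}\gamma_kd_k.
\]
Since $|d_k|\le15\sqrt N$ and $\sum_k\gamma_k\le1/15$, we have $|X|^2\le N$.

\noindent$\bullet$ \textbf{Decoding:} For $k=1,2,\dots$, compute
\[
\hat d_k=Q\Big(\gamma_k^{-1}\Big(Y-\sum_{j<k}\gamma_j\hat d_j\Big)\Big),
\]
and declare $\hat U=\Psi(\hat d)$.

\begin{remark}[\textbf{Where the block length enters}]
The following picture is only a guide to the analysis. The factor $1-\epsilon_k$ leaves an empty layer of relative width about $\epsilon=\epsilon_k$ inside each cell of level $k$. Noise of relative size $s=\sigma/\gamma_k$ increases the $\cV$-norm of a point by about $s^2$ on average, with fluctuations of about $s/\sqrt N$. So level $k$ is shielded while $s\lesssim\min\{\sqrt\epsilon,\sqrt N\epsilon\}$, and the first unshielded level fails with probability about $\min\{1,N\epsilon\}$. Serving $L$ levels forces $\epsilon\approx1/L$, and both minima switch at $N\approx L$.
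\end{remark}

\section{Performance Analysis}\label{sec:analysis}
Define the events
\[
\cE_k=\big\{\|(1-\epsilon_k)r_k+\sigma Z/\gamma_k\|_\cV\ge1-\epsilon_k/3\big\}.
\]

\begin{prop}\label{prop:good}
If $\hat d_j=d_j$ for all $j<k$ and $\cE_k$ does not occur, then $\hat d_k=d_k$.
\end{prop}
\begin{proof}
Substituting $d_j=4r_{j-1}-r_j$ and $4\gamma_{j+1}=(1-\epsilon_j)\gamma_j$ gives
\[
\sum_{j>k}\gamma_jd_j=(1-\epsilon_k)\gamma_kr_k-\sum_{j>k}\epsilon_j\gamma_jr_j.
\]
The last sum has $\cV$-norm at most $\epsilon_k\sum_{j>k}\gamma_j\le\epsilon_k\gamma_k/3$. Hence the argument of $Q$ at step $k$ differs from $d_k$ by an interior point of $\cV$.
\end{proof}

Fix $n$ with $\lambda_n<\infty$ and a noise level $\sigma\ge4^{-n}$, i.e., $\SNR\le16^n$. Put
\[
w=\frac N{6\lambda_n},\qquad z_k=12\sqrt N\,4^k\sigma.
\]

\begin{prop}\label{prop:bad}
For $k\le n$,
\[
\P(\cE_k)\le\begin{cases}C\exp\big(-w/(2z_k^2)\big)&\text{if }w\ge1,\\ Cz_k\exp(-w/z_k)&\text{if }w<1.\end{cases}
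\]
\end{prop}
\begin{proof}
Apply Lemma~\ref{lm:leak} with $b=(1-\epsilon_k)/(1-\epsilon_k/3)\ge3/5$ and $s=\sigma/(\gamma_k(1-\epsilon_k/3))$. Here $1-b\ge2\epsilon_k/3\ge1/(3\lambda_n)$ and $\sqrt Ns\le z_k$. Therefore
\[
\P(\cE_k)\le t^{-1}\exp(z_k^2t^2/2-wt)\qquad\text{for all }t\ge2.
\]
If $w\ge1$ and $z_k^2\le w/2$, take $t=w/z_k^2$ and use $w^2\ge w$. If $w<1$ and $z_k\le\frac12$, take $t=1/z_k$. In the remaining cases, the claimed bound is at least $1$ once $C\ge2e^2$.
\end{proof}

We now classify the outcomes by the first wrong digit. Lemma~\ref{lm:source} and Proposition~\ref{prop:good} give
\[
D\le16\sum_{k\ge1}4^{-2\beta(k-1)}\P(\cE_k)\le C(N\sigma^2)^\beta\sum_{k\le n}z_k^{-2\beta}\P(\cE_k)+C\sigma^{2\beta},
\]
where the last term accounts for $k>n$. Let $p>0$. Along any geometric progression of ratio $4$, the sums of $x^{-p}e^{-1/(2x^2)}$ and of $x^{-p}e^{-1/x}$ are bounded in terms of $p$ alone. Use this with $x=z_k/\sqrt w$ and $p=2\beta$ if $w\ge1$, and with $x=z_k/w$ and $p=2\beta-1$ if $w<1$. By Proposition~\ref{prop:bad}, the sum over $k\le n$ is at most $Cw^{-\beta}\max\{1,1/w\}^{\beta-1}$. Since $N/w=6\lambda_n$ and $\lambda_n\ge1$, we obtain
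\[
D\le C\sigma^{2\beta}F_M(\lambda_n).
\]
This proves Theorem~\ref{thm:main}(a).

\section{The Converse}\label{sec:converse}
\subsection{Preliminaries: An Isoperimetric Inequality}
A good decoder cuts the output space into small regions that are mapped far apart. This is possible only if the output density varies quickly or the decoder does. We need this principle with the correct dependence on the dimension, and we derive it from a Gaussian inequality.

\begin{lemma}\label{lm:gauss}
Let $G$ be a standard Gaussian vector in $\R^n$, and let $f$ be a bounded Lipschitz map from $\R^n$ to a separable Hilbert space. For every $\mu>0$,
\[
\inf_V\big\{2I(G;V)+\mu\,\E|f(G)-V|^2\big\}\le2\sqrt\mu\;\E\|\nabla f(G)\|_*,
\]
where $V$ ranges over all random vectors jointly distributed with $G$.
\end{lemma}

Lemma~\ref{lm:gauss} is a rate-distortion relative of the Gaussian multi-bubble theorem of Milman and Neeman~\cite{MN}. It serves here only as a tool, and we claim no priority for it. Our proof imitates their second-variation argument in a smooth setting, with one step of Eldan's stochastic localization~\cite{Eldan} as the variation. The next lemma transfers it to Lebesgue measure by covering space with random translates, as in Kindler, O'Donnell, Rao and Wigderson~\cite{KORW}.

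\begin{lemma}\label{lm:iso}
Let $q:\R^N\to[0,\infty)$ be integrable and locally Lipschitz, let $g:\R^N\to\R^M$ be smooth, and let $\Omega\subset\R^N$ be a Borel set. Suppose that $r,v>0$ satisfy
\[
\vol\{y\in\Omega:|g(y)-u|\le r\}\le v\qquad\text{for all }u\in\R^M.
\]
Then, for every $\ell>0$,
\[
\int_\Omega q\le\frac{8\ell}{\sqrt N}\int\Big(|\nabla q|+\frac{q\,\|\nabla g\|_*}r\Big)+v\Big(\frac e\ell\Big)^N\int q.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Fix an encoder. For $j\in\mathbb Z$, let $Y_j$ be the output at noise level $\sigma_j=2^{-j}$. We couple the outputs so that $Y_j$ is $Y_{j+1}$ plus independent Gaussian noise. Let $p_j$ be the density of $Y_j$, and define
\[
s_j=\nabla\ln p_j,\qquad g_j(y)=\E[U|Y_j=y],\qquad D_j=\tfrac1M\E|U-g_j(Y_j)|^2,\qquad w_j=\sigma_j^2\,\E|s_j(Y_j)|^2.
\]
The functions $p_j$, $s_j$ and $g_j$ are smooth, and $w_j$ is a normalized Fisher information. Write $\Lambda_k=\Lambda(16^k)$. As the conditional mean is the best decoder,
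\begin{equation}\label{eq:Dj}
D_j\le\Lambda_k\sigma_j^{2\beta}\qquad\text{for }0\le j\le2k.
\end{equation}

For $k\ge0$, let $W_k=\frac N2\ln(4\pi e)-h(Y_k)$, which is nonnegative by the power constraint. We use three standard facts~\cite{DCT}: the Fisher information of $X+\sqrt\rho Z$ is nonincreasing in $\rho$, is at most $N/\rho$, and equals $2\frac d{d\rho}h(X+\sqrt\rho Z)$. They give $w_j\le N$ and, on integrating over $[\sigma_k^2/4,\sigma_k^2]$,
\begin{equation}\label{eq:debruijn}
\tfrac38w_k\le W_{k+1}-W_k\le N\ln2.
\end{equation}
Thus $w_k$ measures the entropy that the encoder gives up at scale $\sigma_k$. To control nearby scales as well, put $\eta=\min\{\beta-1,\frac14\}$ and
\[
\bar w_k=N2^{-\eta k}+\sum_{j\ge0}2^{-\eta|j-k|}w_j.
\]
This definition and the bound $w_j\le N$ imply
\begin{equation}\label{eq:env}
N\le2^{\eta k}\bar w_k,\qquad w_j\le2^{\eta|j-k|}\bar w_k\quad\text{for all }j\in\mathbb Z.
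\end{equation}
The first proposition is the shielding budget.

\begin{prop}\label{prop:budget}
$\sum_{k\ge0}e^{-W_k/N}\bar w_k\le CN$.
\end{prop}
\begin{proof}
Let $\omega_k=e^{-\eta W_k/(2N)}$, so that $e^{-W_k/N}\le\omega_k\le1$. By~\eqref{eq:debruijn} and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$, we have $\omega_j-\omega_{j+1}\ge c\,\omega_jw_j/N$. Summing gives $\sum_{j\ge0}\omega_jw_j\le CN$. Also by~\eqref{eq:debruijn}, $\omega_k\le2^{\eta|j-k|/2}\omega_j$. Hence
\[
\sum_k\omega_k\bar w_k\le CN+\sum_{j\ge0}\omega_jw_j\sum_k2^{-\eta|j-k|/2}\le CN.\qedhere
\]
\end{proof}

From now on, fix $k\ge1$ with $\Lambda_k<\infty$, and abbreviate $\sigma=\sigma_k$ and $w=\bar w_k$. The next proposition shows that the decoder is insensitive when $w$ is small. It uses the distortion at the finer scales, and it relies on $\beta>1$.

\begin{prop}\label{prop:nuclear}
$\E\|\nabla g_k(Y_k)\|_*\le C\sqrt{M\Lambda_kw}\;\sigma^{\beta-1}$.
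\end{prop}
\begin{proof}
The functions $p_j$ and $p_jg_j$ are the convolutions of $p_{j+1}$ and $p_{j+1}g_{j+1}$ with the same Gaussian kernel. Differentiate and divide by $p_j$. With each function evaluated at its own output, we get
\[
s_j=\E[s_{j+1}|Y_j],\qquad \nabla g_j+g_js_j^{\mathsf T}=\E[\nabla g_{j+1}+g_{j+1}s_{j+1}^{\mathsf T}|Y_j],
\]
and so
\[
\nabla g_j=\E\big[\nabla g_{j+1}+(g_{j+1}-g_j)s_{j+1}^{\mathsf T}\,\big|\,Y_j\big].
\]
Let $\nu_j=\E\|\nabla g_j(Y_j)\|_*$. Since $\E|g_{j+1}-g_j|^2=M(D_j-D_{j+1})$, the Jensen and Cauchy--Schwarz inequalities give
\[
\nu_j\le\nu_{j+1}+\sqrt{MD_jw_{j+1}}\,/\sigma_{j+1}.
\]
Direct differentiation also gives $\nabla g_j=\sigma_j^{-2}\E[(U-g_j)(X-Y_j)^{\mathsf T}|Y_j]$, whence $\nu_j\le\sqrt{MD_jN}/\sigma_j$. Use the recursion for $k\le j<2k$ and the direct bound for $j=2k$. By~\eqref{eq:Dj} and~\eqref{eq:env},
\[
\nu_k\le C\sqrt{M\Lambda_kw}\;\sigma^{\beta-1}\sum_{i=0}^k2^{-i(\beta-1-\eta/2)}.
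\]
The sum is bounded because $\eta\le\beta-1$.
\end{proof}

The Cauchy--Schwarz inequality gives $\int|\nabla p_k|\le\sqrt w/\sigma$. For short blocks we have $w<1$, and this bound is too weak. We improve it by removing the small ripples of $p_k$.

\begin{prop}\label{prop:clip}
There is a locally Lipschitz function $q$ with $p_k\le q\le Cp_k$ and $\int|\nabla q|\le C\min\{w,\sqrt w\}/\sigma$.
\end{prop}
\begin{proof}
If $w\ge1$, take $q=p_k$. Otherwise, let $f_i=p_{k-i}$ for $i\ge0$. By~\eqref{eq:env}, the Fisher information of $f_i$ satisfies $J_i\le w2^{i/4}/(4^i\sigma^2)$. We have $f_{i+1}=\varphi*f_i$, where $\varphi$ is the Gaussian kernel of variance $\rho=3\cdot4^i\sigma^2$. Jensen's inequality gives $\sqrt{f_{i+1}}\ge\varphi*\sqrt{f_i}$. Then Plancherel's theorem and $e^{-x}\ge1-x$ give
\[
\int\sqrt{f_if_{i+1}}\ge1-\frac\rho2\int|\nabla\sqrt{f_i}|^2=1-\frac{\rho J_i}8.
\]
Thus $\int(\sqrt{f_i}-\sqrt{f_{i+1}})^2\le w2^{i/4}$.

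Put $\delta_i=2^{-i/4}$ and $B_i=\{|\ln(f_{i+1}/f_i)|>\delta_i\}$. On $B_i$ we have $|1-\sqrt{f_{i+1}/f_i}|\ge\delta_i/4$, so $\int_{B_i}f_i\le16w2^{3i/4}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Bi}
\int_{B_i}|\nabla f_i|\le\Big(J_i\int_{B_i}f_i\Big)^{1/2}\le\frac{4w}\sigma\,2^{-i/2}.
\end{equation}

Choose $n$ so large that $\sqrt{J_n}\le w/\sigma$, and let $\Delta_i=\sum_{i\le j<n}\delta_j\le7$. Set $q_n=f_n$. For $i=n-1,\dots,0$, let $q_i$ be $q_{i+1}$ clipped pointwise to the interval $[e^{-\Delta_i}f_i,e^{\Delta_i}f_i]$. Outside $B_i$ no clipping takes place, because there $|\ln(q_{i+1}/f_i)|\le\Delta_{i+1}+\delta_i=\Delta_i$. Therefore, almost everywhere,
\[
|\nabla q_i|\le|\nabla q_{i+1}|+e^7\,\mathbf 1_{B_i}|\nabla f_i|.
\]
Together with~\eqref{eq:Bi} and $\int|\nabla f_n|\le\sqrt{J_n}$, this gives $\int|\nabla q_0|\le Cw/\sigma$. Take $q=e^7q_0$.
\end{proof}

We now combine the last two propositions through Lemma~\ref{lm:iso}.

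\begin{prop}\label{prop:scale}
$\Lambda_k\ge c\,F_M\big(e^{W_k/N}N/\bar w_k\big)$.
\end{prop}
\begin{proof}
Define $\tau$ and $\kappa$ by
\[
\tau^2=\Lambda_k\sigma^{2\beta}\max\{1,1/w\},\qquad \kappa=\min\{w,\sqrt w\}/\sigma,
\]
so that $\tau\kappa=\sqrt{\Lambda_kw}\,\sigma^{\beta-1}$. With $q$ from Proposition~\ref{prop:clip}, we have
\begin{equation}\label{eq:three}
D_k\le\tau^2,\qquad\int|\nabla q|\le C\kappa,\qquad\int q\,\|\nabla g_k\|_*\le C\sqrt M\,\tau\kappa.
\end{equation}
For $t\ge1$, set
\[
r=t\sqrt M\tau,\qquad \ell=\frac{\sqrt N}{t\kappa},\qquad x=\frac{47\,t^3\tau^{1/\beta}\kappa}{\sqrt N},
\]
and
\[
\Omega=\Big\{y:\ p_k(y)\ge x^N,\ \ \P\big(|U-g_k(y)|\le r\,\big|\,Y_k=y\big)\ge\tfrac12\Big\}.
\]
By Markov's inequality, $Y_k$ violates the second condition with probability at most $2/t^2$.

The density of $U$ is at most $1$, and the unit ball of $\R^M$ has volume at most $(2\pi e/M)^{M/2}$. So, for every $u$,
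\[
\frac{x^N}2\vol\{y\in\Omega:|g_k(y)-u|\le r\}\le\P(|U-u|\le2r)\le\big(2\sqrt{2\pi e}\;t\tau\big)^M.
\]
Hence Lemma~\ref{lm:iso} applies with $v=x^{-N}(17t\tau)^M$. Since $M<N$ and $17e<47$, we have $v(e/\ell)^N\le t^{-N}$. The lemma and~\eqref{eq:three} give $\P(Y_k\in\Omega)\le\int_\Omega q\le C/t$. We conclude that
\[
\P\Big(p_k(Y_k)^{1/N}\ge47\,t^3\tau^{1/\beta}\kappa/\sqrt N\Big)\le C/t\qquad\text{for all }t\ge1.
\]
Integrating this tail bound with respect to $\ln t$ yields $-h(Y_k)/N\le\ln(\tau^{1/\beta}\kappa/\sqrt N)+C$. Equivalently, $e^{W_k/N}\le C\tau^{1/\beta}\kappa/\sqrt N$. Raising to the power $2\beta$ and substituting $\tau$ and $\kappa$, we get
\[
\Lambda_k\ge c\,e^{2\beta W_k/N}\Big(\frac Nw\Big)^{\beta}\max\{1,1/w\}^{\beta-1}\ge c\,e^{2\beta W_k/N}F_M(N/w).
\]
The claim follows from~\eqref{eq:F} and $W_k\ge0$.
\end{proof}

Suppose now that $\Lambda_k\le F_M(\lambda_k)$ for all $k$. Proposition~\ref{prop:scale} and~\eqref{eq:F} give
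\[
\frac1{\lambda_k}\le\frac CN\,e^{-W_k/N}\bar w_k,
\]
which also holds trivially when $\lambda_k=\infty$. Summing over $k$ with Proposition~\ref{prop:budget} proves Theorem~\ref{thm:main}(b).

\subsection{Proofs of the Corollaries}
For the upper bound of Corollary~\ref{cor:range}, let $K=\lceil L/4\rceil$. Apply Theorem~\ref{thm:main}(a) with $\lambda_k=K$ for $k\le K$ and $\lambda_k=\infty$ otherwise. For the lower bound, take any scheme and define $\lambda$ by $F_M(\lambda)=\Lambda(2^L)$, which is positive by~\eqref{eq:shannon}. Apply part~(b) with $\lambda_k=\lambda$ for $k\le\lfloor L/4\rfloor$ and $\lambda_k=\infty$ otherwise. This gives $\lambda\ge cL$, and~\eqref{eq:F} finishes the proof.

For Corollary~\ref{cor:all}, apply part~(a) with $\lambda_k=2(k+1)\log^2(k+1)$. For the last claim, we may assume that the decoder is the conditional mean, so that $D\le1$. Since $F_M(\lambda)\ge M^{1-\beta}\lambda^{2\beta-1}$, a scheme with the stated decay would have $\Lambda(16^k)\le F_M(Bk)$ for some $B$ and all $k$. This contradicts part~(b), because $\sum_k1/k$ diverges.

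\appendix[Proofs of the Lemmas]

\begin{proof}[Proof of Lemma~\ref{lm:lattice}]
We recall Rogers' argument. Start from $\cL=2\sqrt N\,\mathbb Z^N$. As long as some $v\in\frac13\cL$ is at distance at least $2\sqrt N$ from $\cL$, replace $\cL$ by the lattice $\cL+\{0,v,-v\}$. This keeps the minimum distance $2\sqrt N$ and divides the covolume by $3$, so the process stops. The covering radius $R$ of the final lattice satisfies $R\le R/3+2\sqrt N$, as we see by moving first to a point of $\frac13\cL$ and then to a point of $\cL$. Hence $R\le3\sqrt N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:source}]
Hilbert's curve~\cite{Butz} is a continuous map $H:[0,1]\to[-\frac12,\frac12]^M$ with the following property. For each $n$, it maps the $2^{Mn}$ dyadic intervals of length $2^{-Mn}$ onto the $2^{Mn}$ dyadic cubes of side $2^{-n}$, and consecutive intervals go to adjacent cubes. Consequently, $H$ preserves measure and is invertible outside a null set, and
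\[
\|H(t)-H(t')\|_\infty\le4|t-t'|^{1/M}.
\]
In particular, $T=H^{-1}(U)$ is uniform on $[0,1]$.

Consider the digits of a uniform point of $\cV$. Each word $(d_1,\dots,d_k)$ has probability at most $4^{-Nk}$, since it confines the point to a translate of $4^{-k}\cV$. Order the words of each length lexicographically, and assign to them consecutive half-open subintervals $I(d_1,\dots,d_k)$ of $[0,1)$, with lengths equal to their probabilities. These intervals are nested. The digit sequence whose intervals contain $T$ has the law of the digits of a uniform point. So $r_0=\sum_k4^{-k}d_k$ is uniform on $\cV$, and almost surely has $(d_k)$ as its expansion. On the exceptional null set, put $r_0=0$.

Given $\hat d$, let $\hat T$ be the supremum of the left endpoints of the nonempty intervals $I(\hat d_1,\dots,\hat d_j)$, $j\ge0$, and set $\Psi(\hat d)=H(\hat T)$. If the first $k$ digits agree, then $T$ and $\hat T$ both lie in the closure of $I(d_1,\dots,d_k)$. Hence $\|\Psi(\hat d)-U\|_\infty\le4\cdot4^{-\beta k}$.
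\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:leak}]
We use the exponential weight method of Davies~\cite{Davies}. Let $a=tN$ and $\theta(x)=a\|x\|_\cV$. By Lemma~\ref{lm:lattice}, $|\nabla\theta|\le a/\sqrt N$. Let $u_\rho$ be the density of $bR+\sqrt\rho Z$. It solves $\partial_\rho u=\frac12\Delta u$ and has Gaussian tails, so
\[
\frac d{d\rho}\int e^{2\theta}u^2=-\int e^{2\theta}\big(|\nabla u|^2+2u\langle\nabla\theta,\nabla u\rangle\big)\le\frac{a^2}N\int e^{2\theta}u^2.
\]
By Cauchy--Schwarz and integration over the level sets of $\|\cdot\|_\cV$,
\[
\int_{\|x\|_\cV\ge1}u_{s^2}\le\frac{e^{s^2a^2/(2N)}}{b^N}\Big(\int_0^be^{2ay}Ny^{N-1}dy\Big)^{1/2}\Big(\int_1^\infty e^{-2ay}Ny^{N-1}dy\Big)^{1/2}.
\]
As $b\ge\frac12$, the first integral is at most $Nb^Ne^{2ab}/a$. As $y^{N-1}\le e^{N(y-1)}$ for $y\geq1$, and $a\ge N$, the second is at most $Ne^{-2a}/a$. The probability is therefore at most
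\[
t^{-1}\,b^{-N/2}\exp\big(Ns^2t^2/2-a(1-b)\big).
\]
Finally, $b^{-N/2}\le e^{N(1-b)}\le e^{a(1-b)/2}$, because $b\ge\frac12$ and $t\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gauss}]
\emph{Step 1: An auxiliary problem.} Fix the law of a random vector $A$ that takes finitely many values in $\R^d$. An \emph{observation} of $A$ is a standard Gaussian vector $\Xi$, of any finite dimension, that is jointly distributed with $A$. We require the posteriors $\pi_a(x)=\P(A=a|\Xi=x)$ to be smooth and bounded away from zero, with bounded derivatives of all orders. Define
\[
g=\sum_a\pi_aa,\quad K=\nabla g,\quad\Sigma=\sum_a\pi_a(a-g)(a-g)^{\mathsf T},\quad\cI=\sum_a\pi_a\nabla\ln\pi_a(\nabla\ln\pi_a)^{\mathsf T}.
\]
Put $J=\E\tr\cI(\Xi)$ and $m=\E\tr\Sigma(\Xi)$, and let
\[
\Phi(\mu)=\inf(J+\mu m),
\]
where the infimum is over all observations. Steps 2 and 3 show that
\begin{equation}\label{eq:mono}
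\Phi(\mu)/\sqrt\mu\ \text{ is nondecreasing in }\mu.
\end{equation}
The two matrices $\left(\begin{smallmatrix}\mu\Sigma&\pm\sqrt\mu K\\ \pm\sqrt\mu K^{\mathsf T}&\cI\end{smallmatrix}\right)$ are the posterior covariances of $(\sqrt\mu A,\pm\nabla\ln\pi_A)$. The trace of their product is thus nonnegative, which means that
\begin{equation}\label{eq:psd}
2\mu\|K\|_F^2\le\|\cI\|_F^2+\mu^2\|\Sigma\|_F^2.
\end{equation}

\emph{Step 2: Two operations on observations.} The first operation adds noise. Run the Ornstein--Uhlenbeck process $\Xi_t$ with generator $\frac12(\Delta-x\cdot\nabla)$ from $\Xi_0=\Xi$. Then $\Xi_t$ is an observation with posteriors $\pi_{a,t}=P_t\pi_a$, where $P_t$ is the associated semigroup. The standard identities for $P_t$~\cite[Chs.~2 and~5]{BGL} show that $\E\|K_t\|_F^2$ is nonincreasing, and that
\begin{equation}\label{eq:ou}
\dot m_t=\E\|K_t\|_F^2,\qquad \dot J_t=-J_t-\E\sum_a\pi_{a,t}\|\nabla^2\ln\pi_{a,t}\|_F^2\le-J_t-\E\|\cI_t\|_F^2.
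\end{equation}
The last step is Jensen's inequality, since $\sum_a\pi_a\nabla^2\ln\pi_a=-\cI$.

The second operation appends $d$ new Gaussian coordinates $\xi$. Given $\delta>0$, let $\zeta_i=\alpha\sin(\omega\xi_i)$, where $\alpha$ makes $\E\zeta_i^2=1$. Choose $\omega$ so small that $\E(\partial\zeta_i/\partial\xi_i)^2=\omega^2\coth(\omega^2)\le1+\delta$. For small $s>0$, define
\[
\tilde\pi_a(x,\xi)=\pi_a(x)\,b_a(x,\xi),\qquad b_a=1+\sqrt s\,\langle a-g(x),\zeta\rangle.
\]
Here $b_a=1+O(\sqrt s)$. In Steps 2 and 3, the implied constants depend on $\mu$, $\delta$ and the law of $A$, but not on the observation or its dimension. The $\tilde\pi_a$ sum to one and average to $\pi_a$ over $\xi$, so they define an observation. Its posterior mean is $g+\sqrt s\,\Sigma\zeta$. Using $\sum_a\nabla\pi_a=0$, we find
\begin{align*}
\sum_a\frac{|\nabla_x\tilde\pi_a|^2}{\tilde\pi_a}&=\sum_a\frac{|\nabla\pi_a|^2}{\pi_a}\,b_a+s\,|K^{\mathsf T}\zeta|^2\sum_a\frac{\pi_a}{b_a},\\
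\sum_a\frac{|\nabla_\xi\tilde\pi_a|^2}{\tilde\pi_a}&=s\sum_a\frac{\pi_a}{b_a}\sum_i(a_i-g_i)^2\Big(\frac{\partial\zeta_i}{\partial\xi_i}\Big)^2.
\end{align*}
Each $b_a$ has mean one over $\xi$, so the new observation satisfies
\begin{equation}\label{eq:loc}
\tilde m=m-s\,\E\|\Sigma\|_F^2,\qquad\tilde J\le J+s\big(1+O(\sqrt s)\big)\big(\E\|K\|_F^2+(1+\delta)m\big).
\end{equation}

\emph{Step 3: Proof of~\eqref{eq:mono}.} For small $h>0$, take an observation with $J_0+\mu m_0\le\Phi(\mu)+h^2$. Add noise for time $h$, and then append coordinates with $s=\mu h$. For $t\le h$, we have $J_t\le J_0=O(1)$. Also $\E\|K_t\|_F^2=O(1)$, because $\|K\|_F^2\le\tr\Sigma\,\tr\cI$. The posteriors form a reverse martingale, so
\[
\E\sum_a|\pi_{a,t}(\Xi_t)-\pi_{a,h}(\Xi_h)|^2=\int_t^h\E\sum_a|\nabla\pi_{a,u}|^2\,du\le hJ_0.
\]
Since $\|\Sigma\|_F^2$ is a fixed polynomial in the posteriors, it follows that $\E\|\Sigma_t\|_F^2=\E\|\Sigma_h\|_F^2+O(\sqrt h)$. Combining this with~\eqref{eq:ou} and~\eqref{eq:loc}, we obtain
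\begin{align*}
-h^2&\le\tilde J+\mu\tilde m-J_0-\mu m_0\\
&\le\int_0^h\E\big[2\mu\|K_t\|_F^2-\|\cI_t\|_F^2-\mu^2\|\Sigma_t\|_F^2\big]dt-hJ_h+(1+\delta)\mu hm_h+O(h^{3/2}).
\end{align*}
The integral is nonpositive by~\eqref{eq:psd}. Hence
\[
J_h\le(1+\delta)\mu m_h+O(\sqrt h),\qquad\text{while}\qquad J_h+\mu m_h\le\Phi(\mu)+O(h).
\]
Letting $h\to0$ and then $\delta\to0$, we obtain a sequence of observations with $J+\mu m\to\Phi(\mu)$ and $\limsup J\le\Phi(\mu)/2$. For $\theta\in(0,1)$, the identity $J+\theta\mu m=\theta(J+\mu m)+(1-\theta)J$ now gives
\[
\Phi(\theta\mu)\le\tfrac{1+\theta}2\,\Phi(\mu).
\]
Apply this $j$ times with $\theta^{1/j}$ in place of $\theta$, and let $j\to\infty$. The result is $\Phi(\theta\mu)\le\sqrt\theta\,\Phi(\mu)$, which is~\eqref{eq:mono}.

\emph{Step 4: Conclusion.} The square root of the infimum in the lemma is a $\sqrt\mu$-Lipschitz function of $f(G)$ in the $L^2$ norm. Neither orthogonal projections nor $P_t$ increase $\nu:=\E\|\nabla f(G)\|_*$. So we may assume that $f$ takes values in $\R^d$ and has bounded derivatives of all orders.

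For $\delta,\epsilon>0$, let $B=(\nabla f\nabla f^{\mathsf T}+\delta^2I)^{1/2}$. Given $G=x$, let $A'$ be Gaussian with mean $f(x)$ and covariance $\epsilon B(x)$. Then $\E|A'-f(G)|^2\le\epsilon(\nu+d\delta)$. The Fisher information matrix of this family, with respect to $x$, has trace
\[
\epsilon^{-1}\tr(\nabla f^{\mathsf T}B^{-1}\nabla f)+\tfrac12\sum_i\tr\big[(B^{-1}\partial_iB)^2\big]\le\epsilon^{-1}\|\nabla f\|_*+O(1),
\]
where the $O(1)$ term depends only on $f$ and $\delta$. Let $A$ be a quantization of $A'$ with finitely many cells of positive volume, so fine that $\E|A-f(G)|^2\le\epsilon(\nu+2d\delta)$. Quantization does not increase Fisher information. The pair $(f,B)$ stays in a compact set with $B\succeq\delta I$, so $G$ is an observation of $A$. It has $J\le\nu/\epsilon+O(1)$ and $m\le\epsilon(\nu+2d\delta)$. For $\epsilon^{-2}\ge\mu$, property~\eqref{eq:mono} gives
\[
\Phi(\mu)\le\sqrt\mu\;\epsilon\,\Phi(\epsilon^{-2})\le\sqrt\mu\,\big(2\nu+2d\delta+O(\epsilon)\big).
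\]

Take an observation $\Xi$ that attains $\Phi(\mu)$ within $\epsilon$. Couple it so that $G\to A\to\Xi$ is a Markov chain, and let $V=\E[A|\Xi]$. Gross's logarithmic Sobolev inequality~\cite[Ch.~5]{BGL} states that $\E[\pi\ln(\pi/\E\pi)]\le\frac12\E[|\nabla\pi|^2/\pi]$ for a positive smooth function $\pi$ of a standard Gaussian vector. Summing it over the $\pi_a$ gives $2I(G;V)\le2I(A;\Xi)\le J$. Thus
\[
2I(G;V)+\mu\,\E|A-V|^2\le\Phi(\mu)+\epsilon.
\]
As $\epsilon\to0$, we have $\E|A-f(G)|^2\to0$. Letting $\delta\to0$ afterwards completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:iso}]
Multiplying $q$ by slowly varying cutoff functions, we may assume that it is Lipschitz, compactly supported and not identically zero. Place its support in the interior of a large cube, and identify opposite faces to form a torus $\mathbb T$. We restrict $q$, $g$ and $\Omega$ to the cube and extend them periodically. Only the values of $g$ near the support of $q$ will matter. Let $G$ be standard Gaussian in $\R^N$, and take the cube so large that the density of $\ell G$ on $\mathbb T$ is at most $\ell^{-N}$.

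Let $\varphi(u)\in L^2(\R^M)$ be the square root of the Gaussian density with mean $u$ and covariance $r^2I/4$. Then $\langle\varphi(u),\varphi(u')\rangle=e^{-|u-u'|^2/(2r^2)}$. So $\varphi$ takes values in the unit sphere and is $(1/r)$-Lipschitz, and $|\varphi(u)-\varphi(u')|\le0.8$ implies $|u-u'|\le r$.

Let $(S_i,t_i)$, $1\le i\le n$, be independent and uniform on $\mathbb T\times[0,\max q]$, and let $\Theta$ be the volume of this set. For small $\epsilon>0$, define
\[
\chi_i(x)=\min\Big\{1,\frac{(q(x-S_i)-t_i)_+}\epsilon\Big\},\qquad\Pi_i=\prod_{j<i}(1-\chi_j),\qquad f(x)=\Big(\Pi_i(x)\chi_i(x)\,\varphi\big(g(x-S_i)\big)\Big)_{i\le n}.
\]
The map $f$ is bounded and Lipschitz, with values in the direct sum of $n$ copies of $L^2(\R^M)$. Let $\Omega'$ be the set of all $x$ for which some index $i$ satisfies
\[
\chi_j(x)=0\text{ for }j<i,\qquad\chi_i(x)=1,\qquad x-S_i\in\Omega.
\]

First, fix the pairs $(S_i,t_i)$. If $x,x'\in\Omega'$ and $|f(x)-f(x')|\le0.8$, then $x$ and $x'$ have the same index $i$, and $|g(x-S_i)-g(x'-S_i)|\le r$. By the hypothesis of the lemma, the points of $\Omega'$ that $f$ maps into a given ball of radius $0.4$ therefore have volume at most $v$ in $\mathbb T$. So, for any $V$ jointly distributed with $G$, the event
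\[
\cE=\{\ell G\in\Omega',\ |f(\ell G)-V|\le0.4\}
\]
has probability at most $v\ell^{-N}$ under the product of the marginals. The Donsker--Varadhan inequality, applied to $N\mathbf 1_\cE$, gives $N\,\P(\cE)\le I(G;V)+v(e/\ell)^N$. With Markov's inequality and $\mu=12.5N$, we get
\[
\P(\ell G\in\Omega')\le\frac1{2N}\Big(2I(G;V)+\mu\,\E|f(\ell G)-V|^2\Big)+v(e/\ell)^N.
\]
Lemma~\ref{lm:gauss} then yields
\begin{equation}\label{eq:fixed}
\P(\ell G\in\Omega')\le\frac{4\ell}{\sqrt N}\,\E\|(\nabla f)(\ell G)\|_*+v(e/\ell)^N.
\end{equation}

Next, average over the pairs $(S_i,t_i)$. The product rule and the bound $\sum_{i>j}\chi_i\prod_{j<l<i}(1-\chi_l)\le1$ give
\[
\|\nabla f(x)\|_*\le\sum_i\Pi_i(x)\Big(2|\nabla\chi_i(x)|+\frac{\chi_i(x)\,\|\nabla g(x-S_i)\|_*}r\Big).
\]
For fixed $x$, the bracket is independent of $\Pi_i(x)$, and its mean is at most $\Theta^{-1}\int(2|\nabla q|+q\|\nabla g\|_*/r)$. Moreover,
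\[
\sum_i\E\,\Pi_i(x)\le\frac1{\E\chi_1(x)}\le\frac\Theta{\int(q-\epsilon)_+}.
\]
On the other hand, $\P(\chi_i(x)>0)=\Theta^{-1}\int q$ and $\P(\chi_i(x)=1,\,x-S_i\in\Omega)=\Theta^{-1}\int_\Omega(q-\epsilon)_+$. The probability that $x\in\Omega'$ tends to the ratio of the second quantity to the first as $n\to\infty$. Hence~\eqref{eq:fixed} becomes
\[
\frac{\int_\Omega(q-\epsilon)_+}{\int q}\le\frac{4\ell}{\sqrt N}\cdot\frac{\int\big(2|\nabla q|+q\|\nabla g\|_*/r\big)}{\int(q-\epsilon)_+}+v(e/\ell)^N.
\]
Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\end{document}
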